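# Everlasting Metric-Fairness: Perfectly Fair Decisions from a Finite Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Rothblum and Yona showed that it can be computationally intractable to learn an accurate predictor that treats every pair of similar individuals similarly. They therefore required fairness only for most pairs. We show that a decision maker that remembers its own decisions needs no such relaxation.

For every similarity metric and every efficiently agnostically learnable class, one finite training sample supports an *infinite* sequence of irrevocable, efficiently computed decisions. Every two decisions are exactly metric-fair. Each has error at most $2\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the error of the best fair hypothesis. We prove that the factor 2 is optimal. When only $T$ decisions are needed, error $\mathrm{opt}+\epsilon$ is achievable, and the optimal sample size grows as $\tilde\Theta(\sqrt T)$. Thus a sample supports perfectly fair, near-optimal decisions for quadratically more individuals than it contains.

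## 1 Introduction

A lender trains a model once and then uses it on a long sequence of applicants. Two similar applicants who receive very different treatment have grounds for complaint, however far apart in time they applied. Dwork *et al.* [DHPRZ12] formalized this concern as *individual fairness*: the probabilities with which two people are accepted should differ by at most their distance in a task-specific metric.

Rothblum and Yona [RY18] asked whether this guarantee can be learned from a sample. Assuming one-way functions, they found a task with a perfectly fair predictor of error zero, on which efficient and perfectly fair learners cannot do noticeably better than error $1/2$. They proposed instead to tolerate violations on an $\alpha$ fraction of pairs, and gave efficient learners for linear and logistic predictors.

A predictor with this guarantee may, over $T$ applicants, treat on the order of $\alpha T^2$ pairs unfairly. We ask whether learning can deliver the original guarantee to everyone who actually receives a decision, and what this costs in accuracy.

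### 1.1 This Work: Perfectly Fair Decision Rules

The hard instances of [RY18] give each individual a similar counterpart that is infeasible to find. A fixed predictor must be fair to counterparts that may never appear. A decision maker can wait until they do.

**Problem setting.** A *decision rule* receives a labeled sample from a distribution $\mathcal D$. Unlabeled individuals $x_1,x_2,\dots$ then arrive, and each immediately receives a final acceptance probability $p_t=h_t(x_t)$. The predictor $h_t$ may depend on the past. The rule is *perfectly fair* if, whatever the sample and the arrivals,
$$|p_s-p_t|\le d(x_s,x_t)\qquad\text{for all } s,t.$$
There is no slack, no exceptional set of pairs and no failure probability.

**Competitive accuracy.** Accuracy is measured on i.i.d. arrivals, by the expected absolute loss $\mathrm{err}(h_t)$. The benchmark $\mathrm{opt}$ is the least error of a hypothesis in a class $\mathcal H$ that is fair on the population. We assume that $\mathcal H$ has an efficient agnostic learner, which needs about $n(\eta)$ examples for excess error $\eta$. Some such assumption is necessary, because the metric may impose no constraints. We assume nothing about the metric, and only evaluate it on individuals we have seen.

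**Organization.** Sections 1.2–1.4 state the results, and Section 1.5 discusses earlier work. Definitions are in Section 2. Sections 3–5 analyze the algorithms, and Section 6 proves the lower bounds. Throughout, $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$.

### 1.2 Perfect Fairness Forever

**Theorem 1.1.** *Let $\mathcal H$ be efficiently agnostically learnable, and let $\epsilon,\delta\in(0,1)$. There is a perfectly fair decision rule that uses $\tilde O(n(\epsilon/10)/\epsilon^2+1/\epsilon^4)$ examples and has the following guarantee. For every metric $d$ and distribution $\mathcal D$, with probability at least $1-\delta$,*
$$\mathrm{err}(h_t)\le 2\,\mathrm{opt}+\epsilon\qquad\text{simultaneously for all } t\ge1.$$
*Training takes polynomial time. The $t$-th decision takes one evaluation of a learned predictor and $\tilde O(t/\epsilon^2+1/\epsilon^4)$ distance computations.*

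The sample size depends neither on the metric nor on the number of decisions. The theorem covers the linear and logistic classes of [RY18], the latter (for constant steepness) by [SSS11].

**Algorithm overview.** We learn a predictor $f$, ignoring fairness. Each arrival then receives the value nearest to $f(x_t)$ that is consistent with all earlier decisions. We call this the *precedent rule*.

The danger is that every mistake becomes a permanent constraint, so the damage could accumulate without limit. We show that it does not. If $x$ and $z$ are in conflict, then $x$ is as likely to overrule $z$ as $z$ is to overrule $x$. Taken together, these two moves never increase the distance to a fair predictor. The distance from the rule to *every* fair predictor is therefore a supermartingale. It remains to start within $\mathrm{opt}$ of the best fair hypothesis, which we do by making $f$ multiaccurate.

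**Consequences.** Suppose the labels come from an efficiently PAC-learnable class, such as halfspaces with arbitrarily small margins. Then the guarantee holds with $\mathrm{opt}$ taken over *all* fair predictors. If instead the true label probabilities are themselves fair, then enforcing perfect fairness forever costs an arbitrarily small amount of squared loss. See Corollary 4.3.

### 1.3 The Factor 2 Is Optimal

**Theorem 1.2.** *For every $\nu\in(0,1)$ there are a metric space, a finite class $\mathcal H$ and a constant $c>0$ with the following property. For every perfectly fair decision rule there is a distribution such that, for all sufficiently large $t$,*
$$\mathbb E\,\mathrm{err}(h_t)\ge(2-\nu)\,\mathrm{opt}+c.$$
*This holds for computationally unbounded rules that know the metric, see the labels of past arrivals, and draw any prescribed finite number of new examples before each decision.*

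**Construction overview.** The population contains similarities at many scales. Those at one scale are too rare to observe until long after decisions at the previous scale have been made. Each scale reveals one bit about which hypothesis is fair, and the correct treatment of an individual follows a random walk driven by these bits. We place rare *anchor* individuals halfway between conflicting groups. A decision on an anchor permanently divides a loss between the two groups, before the rule can know which group should bear it.

**Discussion.** Our benchmark is the best hypothesis that is fair on the population, which is the case $\alpha=\gamma=0$ of the definition in [RY18]. The upper bounds therefore also hold against hypotheses that are fair on the entire domain. The lower bounds extend to that benchmark for rules that evaluate the metric only on observed individuals (Section 6.3).

### 1.4 Quadratic Generalization

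The factor 2 is the price of an unlimited horizon. Over a long finite horizon it can be avoided.

**Theorem 1.3.** *Let $\mathcal H$ be efficiently agnostically learnable, and write $n=n(\epsilon/13)$. For every $T$ there is an efficient, perfectly fair decision rule that uses*
$$m=\tilde O\Big(n/\epsilon^4+\sqrt{nT/\epsilon^3}\Big)$$
*examples and has the following guarantee. For every $d$ and $\mathcal D$, with probability at least $1-\delta$ over training, $\mathbb E\,\mathrm{err}(h_t)\le\mathrm{opt}+\epsilon$ for all $t\le T$. The expectation is over the arrivals.*

**Theorem 1.4.** *There are constants $c,C>0$ such that for every $k\ge1$ there are a metric space and an efficiently agnostically learnable class, with $n(\eta)=O(k/\eta^2)$, satisfying the following. If $T\ge Ck$, then every perfectly fair rule trained on $m\le c\sqrt{kT}$ examples has, for some distribution, $\mathbb E\,\mathrm{err}(h_t)\ge\mathrm{opt}+1/40$ for all $t\ge T$.*

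For small constant $\epsilon$ and $T\ge n$, the optimal worst-case sample size is thus $\tilde\Theta(\sqrt{nT})$.

There is also a consequence for ordinary predictors with no memory. For constant slack and accuracy, the fraction of unfairly treated pairs can be made $\tilde O(n/m^2)$, and this is optimal (Corollary 5.3 and Section 6.3). The generalization bound of [RY18] decays as $m^{-1/2}$, though it also handles approximately fair benchmarks.

**Technical overview.** Even if a predictor is fair on all pairs in the sample, it may be unfair on a $1/m$ fraction of pairs in the population. A rare individual can conflict with everyone. We show that this is the only obstruction: outside a set of mass about $1/m$, violations have density about $1/m^2$. We cannot identify that set, but the precedent rule limits its total harm to twice its mass.

### 1.5 Further Related Work

**Fairness over time.** The closest works are those of Heidari and Krause [HK18] and Gupta and Kamble [GK21]. The former post-process predictions to agree with decisions in a bounded window of time. The precedent rule is this natural step with an unbounded window, and rests on McShane's extension formula [McS34]. The latter call our requirement *fairness-across-time*. They work with finitely many contexts, and show that the requirement forces linear regret when utilities must be learned during deployment. We study what prior training can achieve on arbitrary domains. The word "everlasting" is borrowed from private prediction [NNSY23].

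**Approximate fairness and post-processing.** Oracle-efficient algorithms that permit some violations appear in [JKN+21, BJW20, Bec24]. The optimization in Section 5.2 follows their use of no-regret dynamics. Post-processing for a given cohort is studied in [PMSY21]. Filters that enforce monotonicity or the Lipschitz condition are studied in [ACCL08, LLRV23].

**Techniques.** Veldt [Vel22] showed that the complement of a random greedy independent set is a 2-approximate vertex cover. Lemma 3.2 is a metric relative of that argument. Lemma 4.1 is standard multiaccuracy boosting [TTV09, HKRR18], and its use to bound the distance to an unknown hypothesis appears in [Bla26]. Lemma 5.1 is in the spirit of the container method (see [BS23]).

The hidden signs and random walk in Section 6.1 are adapted from the blueprint construction of Assadi, Jiang and Xiang [AJX26]. Tang and Zhang [TZ26] used that framework to prove a tight factor of 2 for online vertex cover under edge arrivals. Lemma 6.1 is essentially their lower bound, for which we give a direct proof in the form we need. Our contribution there is to force a fair learner to play this game.

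## 2 Definitions

Let $d:\mathcal X^2\to[0,1]$ be a metric (distinct points at distance zero are allowed). Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$. A *predictor* is a function $h:\mathcal X\to[0,1]$. We write
$$\mathrm{err}(h)=\mathbb E_{\mathcal D}|h(x)-y|,\qquad \|g\|=\mathbb E_\mu|g(x)|.$$
All functions are assumed measurable, and arithmetic operations and distance computations have unit cost.

**Definition 2.1 (Benchmark).** A predictor $h$ is *fair on $\mu$* if $|h(x)-h(x')|\le d(x,x')$ with probability one over independent $x,x'\sim\mu$. We assume that $\mathcal H$ contains such a predictor, and let $\mathrm{opt}$ be the infimum of their errors over $\mathcal H$.

**Definition 2.2 (Agnostic learner).** An *agnostic learner* for $\mathcal H$ receives $\eta,\beta$ and $n(\eta)\lceil\ln(1/\beta)\rceil$ examples from an arbitrary distribution $P$. With probability at least $1-\beta$ it returns a predictor $g$, not necessarily in $\mathcal H$, with $\mathrm{err}_P(g)\le\inf_{h\in\mathcal H}\mathrm{err}_P(h)+\eta$. It is *efficient* if both learning and evaluating $g$ take polynomial time.

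Decision rules and their perfect fairness are as defined in Section 1.1. The coins of a randomized rule are regarded as tossed in advance.

## 3 The Precedent Rule

Fix a predictor $f$. After decisions $p_1,\dots,p_t$ on $x_1,\dots,x_t$, let
$$L_t(x)=\max\Big\{0,\max_{s\le t}\big(p_s-d(x,x_s)\big)\Big\},\qquad U_t(x)=\min\Big\{1,\min_{s\le t}\big(p_s+d(x,x_s)\big)\Big\}.$$
Let $f_t(x)$ be the point of $[L_t(x),U_t(x)]$ nearest to $f(x)$, so that $f_0=f$. The next decision is $p_{t+1}=f_t(x_{t+1})$. The *violation* on a pair is
$$v_t(x,z)=\max\{0,\ |f_t(x)-f_t(z)|-d(x,z)\}.$$

**Lemma 3.1.** *For every sequence of arrivals:*

1. *The rule is well defined and perfectly fair.*
2. *$f_{t+1}(x)$ is obtained by moving $f_t(x)$ towards $f_t(x_{t+1})$ by exactly $v_t(x,x_{t+1})$. Moreover, $\sum_t v_t(x,x_{t+1})\le1$.*
3. *If $f_t(z)-f_t(x)>d(x,z)$, then $f_t(x)=\max\{f(x),L_t(x)\}$ and $f_t(z)=\min\{f(z),U_t(z)\}$. In particular, $v_t\le v_0$ pointwise.*

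*Proof.* Suppose the first $t$ decisions are pairwise fair. The triangle inequality gives $p_s-d(x,x_s)\le p_{s'}+d(x,x_{s'})$ for all $s,s'\le t$, so $L_t\le U_t$. Every value in $[L_t(x),U_t(x)]$ is fair with respect to those decisions. Item 1 follows by induction.

The new interval at $x$ is the old one intersected with $[p_{t+1}-d(x,x_{t+1}),\,p_{t+1}+d(x,x_{t+1})]$. Projecting onto two intersecting intervals in turn is the same as projecting onto their intersection. This gives the first part of item 2. Since the intervals are nested, $f_t(x)$ is monotone in $t$, so its total movement is at most 1.

For item 3, note that $U_t$ is 1-Lipschitz. Hence $f_t(x)<U_t(z)-d(x,z)\le U_t(x)$, and the upper constraint at $x$ is inactive. Symmetrically, the lower constraint at $z$ is inactive. ∎

For the rest of this section the arrivals are i.i.d. from $\mu$, and $\mathcal F_t$ denotes the first $t$ of them. Fix a predictor $h$ that is fair on $\mu$ and a convex function $\phi:[-1,1]\to[0,1]$. Define
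$$\Phi_t=\mathbb E_{x\sim\mu}\,\phi\big(f_t(x)-h(x)\big).$$

**Lemma 3.2 (Contraction).** *$\Phi_t$ is a supermartingale.*

*Proof.* Condition on $\mathcal F_t$. Let $\Delta(x,z)$ be the change in the integrand at $x$ if $z$ arrives next. By symmetry,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]=\tfrac12\,\mathbb E_{x,z\sim\mu}\big[\Delta(x,z)+\Delta(z,x)\big].$$
Both terms vanish unless $v=v_t(x,z)>0$. Say $f_t(x)-f_t(z)=d(x,z)+v$, and put $a=f_t(x)-h(x)$ and $b=f_t(z)-h(z)$. Since $h$ is fair, $a-b\ge v$ for almost every such pair. By Lemma 3.1(2),
$$\Delta(x,z)+\Delta(z,x)=\phi(a-v)+\phi(b+v)-\phi(a)-\phi(b).$$
The points $a-v$ and $b+v$ lie in $[b,a]$ and have sum $a+b$. By convexity, the right side is at most zero. ∎

An unlucky early decision could still affect much of the population. The next lemma shows that late decisions rarely do. Let $\mathrm{conf}_t(z)=\mu\{x:v_t(x,z)>0\}$.

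**Lemma 3.3.** *For every $z\in\mathcal X$, $t\ge1$ and $c>0$, we have $\Pr[\mathrm{conf}_t(z)>c]\le2e^{-ct/2}$. Consequently, $\mathbb E\,\mathrm{conf}_t(z)\le4/t$.*

*Proof.* Assume $c\le1$, as otherwise there is nothing to prove. Put $g_s(x)=\max\{f(x),L_s(x)\}+d(x,z)$, which is nondecreasing in $s$. Suppose $f_t(z)-f_t(x)>d(x,z)$. By Lemma 3.1(3), for every $s<t$,
$$g_s(x)\le g_t(x)<f_t(z)\le U_t(z)\le p_{s+1}+d(x_{s+1},z)\le g_s(x_{s+1}).$$
So the mass of such $x$ is at most $\min_{s<t}\mu\{x:g_s(x)<g_s(x_{s+1})\}$.

Given $\mathcal F_s$, the $s$-th of these masses is the probability that one sample falls strictly below an independent sample from the same distribution, conditioned on the latter. It is therefore at most $c/2$ with probability at least $c/2$. The minimum exceeds $c/2$ with probability at most $(1-c/2)^t$.

Conflicts in the other direction are symmetric. Integrating the tail gives the bound on the expectation. ∎

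**Lemma 3.4.** *For $\eta,\beta\in(0,1)$ there is $w=O(\eta^{-2}\log^3(2/(\eta\beta)))$ such that*
$$\Pr\Big[\sup_{t\ge w}\Phi_t>\Phi_w+2\eta\Big]\le\beta.$$

*Proof.* Let $\Delta_t=\Phi_{t+1}-\Phi_t$. Then $|\Delta_t|\le\mathrm{conf}_t(x_{t+1})\le1$. Set $\zeta=\eta\beta/4$ and $c_t=(2/t)\ln(2t^2/\zeta)$. Since $x_{t+1}$ is independent of $\mathcal F_t$, Lemma 3.3 gives $\Pr[|\Delta_t|>c_t]\le\zeta/t^2$.

Define
$$\Delta'_t=\Delta_t\mathbf 1[|\Delta_t|\le c_t],\qquad \pi_t=\Pr[|\Delta_t|>c_t\mid\mathcal F_t].$$
By Lemma 3.2, $\mathbb E[\Delta'_t\mid\mathcal F_t]\le\pi_t$. For $w\ge2$, consider three bad events.

- Some $t\ge w$ has $\Delta'_t\ne\Delta_t$. This has probability at most $\zeta$.
- $\sum_{t\ge w}\pi_t>\eta$. By Markov's inequality, this has probability at most $\zeta/\eta$.
- Some partial sum of $\Delta'_t-\mathbb E[\Delta'_t\mid\mathcal F_t]$, starting at $w$, exceeds $\eta$. By the maximal Azuma–Hoeffding inequality, this has probability at most $\exp(-\eta^2/(2\sum_{t\ge w}c_t^2))$.

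We have $\sum_{t\ge w}c_t^2=O(\ln^2(w/\zeta)/w)$, so the stated $w$ makes the last probability at most $\beta/2$. Outside the three events, $\Phi_t\le\Phi_w+2\eta$ for all $t\ge w$. ∎

## 4 Everlasting Fair Prediction

### 4.1 The Starting Predictor

**Lemma 4.1.** *Using $O(\eta^{-2})$ calls to an agnostic learner and $\tilde O(n(\eta)/\eta^2+1/\eta^4)$ examples, one can find a predictor $f$ such that, with probability at least $1-\delta$,*
$$\|f-h\|\le\mathrm{err}(h)+5\eta\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Start with $f\equiv1/2$, and write $\mathrm{cor}(g)=\mathbb E[(f(x)-y)(1-2g(x))]$.

In each round, draw fresh examples and replace each label by a bit with mean $(1+y-f(x))/2$. On this distribution a predictor $g$ has error $(1-\mathrm{cor}(g))/2$. The learner therefore returns $g$ with $\mathrm{cor}(g)\ge\sup_{h\in\mathcal H}\mathrm{cor}(h)-2\eta$. Estimate $\mathrm{cor}(g)$ to within $\eta$ from fresh examples. If the estimate is at most $2\eta$, stop. Otherwise replace $f$ by $f-\eta(1-2g)$, truncated to $[0,1]$.

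Allow each step failure probability $O(\delta\eta^2)$, and suppose none fails. An update has $\mathrm{cor}(g)>\eta$, so it reduces $\mathbb E(f-y)^2$ by at least $2\eta^2-\eta^2=\eta^2$. There are thus at most $1/(4\eta^2)$ updates, and we cap the number of rounds accordingly.

On stopping, $\mathrm{cor}(h)\le5\eta$ for all $h\in\mathcal H$. Finally, $|f-h|\le f+h-2fh$ and $|y-h|=y+h-2yh$. Subtracting gives $\|f-h\|\le\mathrm{err}(h)+\mathrm{cor}(h)$. ∎

### 4.2 The Averaged Rule

Run $R=\lceil\ln(2/\delta)/(2\eta^2)\rceil$ copies of the precedent rule, all starting from $f$. Let $w$ be given by Lemma 3.4 with $\beta=\delta/(2R)$. During training, each copy processes its own $w$ fresh unlabeled examples as if they were arrivals. Every real arrival is then passed to all copies. Each copy records its own value, and the decision is the average of these values.

**Proposition 4.2.** *The averaged rule is perfectly fair. Let $h$ be fair on $\mu$ and let $\phi:[-1,1]\to[0,1]$ be convex. With probability at least $1-\delta$, for all $t\ge1$,*
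$$\mathbb E_\mu\,\phi(h_t-h)\le\mathbb E_\mu\,\phi(f-h)+3\eta.$$

*Proof.* Each copy is perfectly fair, and averaging preserves the fairness constraints.

The values of $\Phi_w$ in the $R$ copies are independent, lie in $[0,1]$, and have mean at most $\Phi_0$ by Lemma 3.2. By Hoeffding's inequality, their average is at most $\Phi_0+\eta$, except with probability $\delta/2$.

Each copy sees an i.i.d. sequence. By Lemma 3.4 and a union bound, no copy ever exceeds its own $\Phi_w$ by more than $2\eta$, except with probability $\delta/2$. Convexity of $\phi$ completes the proof. ∎

*Proof of Theorem 1.1.* Set $\eta=\epsilon/10$, and fix $h\in\mathcal H$ that is fair on $\mu$ with $\mathrm{err}(h)\le\mathrm{opt}+\eta$. Apply Lemma 4.1, and then Proposition 4.2 with $\phi(a)=|a|$, each with failure probability $\delta/2$. For all $t$,
$$\mathrm{err}(h_t)\le\mathrm{err}(h)+\|h_t-h\|\le\mathrm{err}(h)+\|f-h\|+3\eta\le2\,\mathrm{opt}+10\eta.$$
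The copies use $Rw=\tilde O(\epsilon^{-4})$ examples. The $t$-th decision computes at most $R(w+t)$ distances. ∎

**Corollary 4.3.** *Run the averaged rule from a predictor $f$. Each of the following holds with probability at least $1-\delta$, for all $t$.*

1. *If $\mathrm{err}(f)\le\eta$, then $\mathrm{err}(h_t)\le2\,\mathrm{opt}_{\rm all}+6\eta$, where $\mathrm{opt}_{\rm all}$ is the infimum error of all predictors that are fair on $\mu$.*
2. *If $x\mapsto\mathbb E[y\mid x]$ is fair on $\mu$, then $\mathbb E(h_t(x)-y)^2\le\mathbb E(f(x)-y)^2+3\eta$.*

*Proof.* In the first case, $\|f-h\|\le\mathrm{err}(h)+\eta$ for every predictor $h$, and the preceding proof applies. In the second, take $h=\mathbb E[y\mid x]$ and $\phi(a)=a^2$, and add $\mathbb E(h(x)-y)^2$ to both sides of Proposition 4.2. ∎

## 5 Quadratic Generalization

### 5.1 The Structure of Violations

**Lemma 5.1.** *Let $\Gamma\subseteq\mathcal X^2$ be a symmetric set of edges, and let $K>0$. Suppose that $2r$ independent draws from $\mu$ span no edge with probability greater than $2e^{-K}$. Then there is a set $B$ with*
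$$\mu(B)\le\frac{5K}{r},\qquad \Pr_{x,x'\sim\mu}\big[(x,x')\in\Gamma,\ x\notin B,\ x'\notin B\big]\le\frac{4K}{r^2}.$$

*Proof.* Call the draws $z_1,\dots,z_{2r}$. Let $A_i$ be the set of points adjacent to none of $z_1,\dots,z_i$, and let $A=A_r$. Write $\deg_A(x)$ for the mass of the neighbors of $x$ in $A$. For $i\le r$, put
$$Y_i=\min\{1,\ r\deg_{A_{i-1}}(z_i)\},\qquad \bar Y_i=\mathbb E[Y_i\mid z_1,\dots,z_{i-1}].$$

We exclude two events, each of probability at most $e^{-K}$.

- $\mu(A)<1-K/r$, and yet the last $r$ draws all lie in $A$.
- $\sum_i(\bar Y_i/2-Y_i)>K$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the exponential of this sum has expectation at most 1, so Markov's inequality applies.

By assumption, some outcome spans no edge and avoids both events. Fix it. Then $\mu(A)\ge1-K/r$. Since $\deg_{A_{i-1}}(z_i)=\mu(A_{i-1})-\mu(A_i)$, we get $\sum_iY_i\le K$, and so $\sum_i\bar Y_i\le4K$.

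Let $q=\mathbb E_x\min\{1,r\deg_A(x)\}$. As $A\subseteq A_{i-1}$, we have $q\le\bar Y_i$ for every $i$. Hence $q\le4K/r$.

Take $B=(\mathcal X\setminus A)\cup\{x:\deg_A(x)>1/r\}$. Its mass is at most $K/r+q$, and the edges avoiding it have mass at most $q/r$. ∎

**Lemma 5.2.** *Let $\gamma\ge0$, and suppose a predictor $f$ and a set $B$ satisfy*
$$\Pr_{x,x'\sim\mu}[v_0(x,x')>\gamma,\ x\notin B,\ x'\notin B]\le\rho.$$
*After $t\ge1$ i.i.d. arrivals, the precedent rule satisfies*
$$\mathbb E\|f_t-f\|\le\gamma+2\mu(B)+t\rho,\qquad \mathbb E\Pr_{x,x'\sim\mu}[v_t(x,x')>\gamma]\le\rho+\frac{8\mu(B)}{t}.$$

*Proof.* Suppose arrival $x_s$ moves the value at $x$ upwards. By Lemma 3.1(2) and (3),
$$f(x)\le f_s(x)=f_{s-1}(x_s)-d(x,x_s)\le f(x_s)-d(x,x_s).$$
Downward moves are symmetric, so in either case $|f_s(x)-f(x)|\le v_0(x,x_s)$. Apply this to the last arrival outside $B$ that moves $x$, if there is one. We obtain
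$$|f_t(x)-f(x)|\le\max_{s\le t,\ x_s\notin B}v_0(x,x_s)+\sum_{s\le t}\mathbf 1[x_s\in B]\,v_{s-1}(x,x_s),$$
where an empty maximum is zero.

Take expectations over $x\sim\mu$ and the arrivals. Points $x\in B$ contribute at most $\mu(B)$ to the left side. Points outside $B$ contribute at most $\gamma+t\rho$ to the maximum.

For the sum, note that given $\mathcal F_{s-1}$ the points $x$ and $x_s$ are exchangeable, and $v_{s-1}$ is symmetric. Its expectation therefore equals
$$\mathbb E\Big[\mathbf 1[x\in B]\sum_{s\le t}v_{s-1}(x,x_s)\Big],$$
which is at most $\mu(B)$ by Lemma 3.1(2). This proves the first bound.

For the second, pairs outside $B$ contribute at most $\rho$, because $v_t\le v_0$. Pairs meeting $B$ contribute at most $2\mu(B)\cdot4/t$, by Lemma 3.3. ∎

### 5.2 The Learning Algorithm

*Proof of Theorem 1.3.* Set $\eta=\epsilon/13$, and fix $h\in\mathcal H$ that is fair on $\mu$ with $\mathrm{err}(h)\le\mathrm{opt}+\eta$. Let $S=((z_i,y_i))_{i\le m}$ be the sample, and define
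$$R=\lceil9\eta^{-2}\ln m\rceil,\qquad k=Rn\lceil\ln(3R/\delta)\rceil,\qquad K=k\ln(2m)+\ln(9/\delta).$$
Choose $m\ge C_0(K/\eta^2+\sqrt{KT/\eta})$ for a large absolute constant $C_0$. The sample size in the theorem permits this.

**Fitting the sample.** For a target error $\lambda$, consider the affine functions
$$G_0(g)=\mathrm{err}_S(g)-\lambda,\qquad G_{ij}(g)=g(z_i)-g(z_j)-d(z_i,z_j)\quad(i\ne j).$$
There are at most $m^2$ of them, with values in $[-2,1]$.

Any convex combination of them has the form $\sum_iu_ig(z_i)+\text{const}$, with $\|u\|_1\le2$. Run the agnostic learner on the distribution that picks $z_i$ with probability $|u_i|/\|u\|_1$ and labels it $\mathbf 1[u_i<0]$. (If $u=0$, use any distribution on $S$.) The error of $g$ on this distribution is $\sum_iu_ig(z_i)/\|u\|_1$ plus a constant. So, except with probability $\delta/(3R)$, the output makes the combination at most $2\eta$ larger than $h$ does.

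Choose the combinations by multiplicative weights for $R$ rounds, and let $f$ be the average of the learner's outputs. With $N$ experts and payoffs in an interval of length 3, the average regret of multiplicative weights is at most $3\sqrt{\ln N/(2R)}$ [CL06, Theorem 2.2]. Here this is at most $\eta$.

If $\lambda\ge\mathrm{err}_S(h)$, then almost surely all the functions are nonpositive at $h$. In that case, except with probability $\delta/3$, they are all at most $3\eta$ at $f$. Try $\lambda=0,\eta,2\eta,\dots,\lceil1/\eta\rceil\eta$, and keep the first $f$ that passes this test (or $f\equiv1/2$ if none does). With probability at least $1-\delta/3$,
$$\mathrm{err}_S(f)\le\mathrm{err}_S(h)+4\eta,\qquad v_0(z_i,z_j)\le3\eta\quad\text{for all }i\ne j.\tag{1}$$

**Generalization.** We use a compression argument [LW86]. Fix the learner's $R$ coin strings in advance, and reuse them for every $\lambda$. Then $f$ is determined by $k$ pairs (sample index, label), so there are at most $(2m)^k$ descriptions.

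Fix one description and condition on the points it names. This fixes $f$ and leaves at least $m/2$ independent examples. Let $r=\lfloor m/4\rfloor$ and $\Gamma=\{(x,x'):v_0(x,x')>3\eta\}$.

- If $\Gamma$ has no set $B$ as in Lemma 5.1, the remaining examples span no edge with probability at most $2e^{-K}$.
- By Hoeffding's inequality, $\mathrm{err}(f)$ exceeds the error on the remaining examples by more than $\eta$ with probability at most $e^{-K}$. The latter error is at most $\mathrm{err}_S(f)+\eta$.

A union bound over descriptions costs $\delta/3$. Also, $\mathrm{err}_S(h)\le\mathrm{err}(h)+\eta$ except with probability $\delta/3$. Together with (1), this shows that with probability at least $1-\delta$ we have $\mathrm{err}(f)\le\mathrm{opt}+8\eta$, and a set $B$ as in Lemma 5.1 exists.

**Deployment.** Run the precedent rule from $f$, so that $h_t=f_{t-1}$. By Lemma 5.2, for $t\le T$,
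$$\mathbb E\,\mathrm{err}(h_t)\le\mathrm{opt}+8\eta+3\eta+\frac{10K}{r}+\frac{4KT}{r^2}\le\mathrm{opt}+13\eta.\qquad∎$$

**Corollary 5.3.** *There is $m_0=\tilde O(n/\epsilon^4)$ such that, given $2m$ examples with $m\ge m_0$, an efficient learner outputs a fixed predictor $g$ with the following guarantee. With probability at least $1-\delta$ over the first $m$ examples and the coins, and in expectation over the rest, $\mathrm{err}(g)\le\mathrm{opt}+\epsilon$ and*
$$\Pr_{x,x'\sim\mu}\big[|g(x)-g(x')|>d(x,x')+\epsilon\big]\le\tilde O\Big(\frac{n}{\epsilon^2m^2}\Big).$$

*Proof.* Train as above, treat the remaining examples as arrivals, and output $g=f_m$. Apply both parts of Lemma 5.2 with $t=m$. ∎

## 6 Lower Bounds

### 6.1 Unbounded Horizons

Fix an odd integer $\ell\ge3$ and a small $\eta>0$. Choose $\Lambda$ so that a simple random walk started at 1 reaches $\{0,\ell\}$ within $\Lambda$ steps with probability at least $1-\eta$. Put $J=\lceil\Lambda/\eta\rceil$ and $Q=J+\Lambda$.

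A *type* is a triple $v=(y,b,\omega)\in\{0,1\}\times[J]\times\{\pm1\}^Q$. Given a secret $\sigma\in\{\pm1\}^Q$, the type performs a walk $P_b,\dots,P_Q$ on $\{0,\dots,\ell\}$. It starts at $P_b=1$ if $y=0$, and at $P_b=\ell-1$ if $y=1$. Its steps are $P_s-P_{s-1}=\sigma_s\omega_s$, until it is absorbed at $0$ or $\ell$.

Write $F_0(\theta)=\theta$ and $F_1(\theta)=1-\theta$.

**Lemma 6.1.** *For arbitrary $[0,1]$-valued functions $\theta_1,\dots,\theta_Q$, and uniform independent $\sigma$ and $v$,*
$$\mathbb E\max_{b\le s\le b+\Lambda}F_y\big(\theta_s(\sigma_{\le s},P_s,\omega_{>s})\big)\ge\frac2{\ell+1}-2\eta.$$

*Proof.* Let $\xi=(\sigma_s\omega_s)_{s\le Q}$. The walk is determined by $(\xi,y,b)$. For each fixed $s$, the vector $(\sigma_{\le s},\omega_{>s})$ is uniform and independent of $(\xi,y,b)$.

Condition on $(\xi,y,b)$, and use that an expected maximum is at least the maximum of the expectations. This replaces $\theta_s(\sigma_{\le s},P_s,\omega_{>s})$ by $\vartheta_s(P_s)$, where $\vartheta_s(a)=\mathbb E\,\theta_s(\sigma_{\le s},a,\omega_{>s})$.

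Given $y$, the path $(P_{b+i})_{0\le i\le\Lambda}$ is independent of $b$. So we may average over $b$ inside the maximum in the same way. For each $i\le\Lambda$, the average of $\vartheta_{b+i}$ is pointwise within $\Lambda/J\le\eta$ of $\vartheta=\frac1J\sum_{s\le J}\vartheta_s$. Continuing the walk until absorption costs another $\eta$.

Let $W$ be a walk from 1, run until absorption, and let $M=\min\{\max_iW_i,\ \ell-1\}$. The walk $W$ visits $M$, and the walk for $y=1$ is distributed as $\ell-W$. The expectation in the lemma is therefore at least $\frac12\mathbb E\,g(M)-2\eta$, where
$$g(j)=\vartheta(j)+1-\vartheta(\ell-j).$$

We have $g\ge0$ and $g(j)+g(\ell-j)=2$. By the gambler's ruin formula, $\Pr[M\ge j]=1/j$ for $1\le j<\ell$. It follows that $\Pr[M=\ell-j]\ge\Pr[M=j]$ whenever $\ell/2<j<\ell$. Pairing these values gives
$$\mathbb E\,g(M)\ge2\Pr[M\ge(\ell+1)/2]=\frac4{\ell+1}.\qquad∎$$

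*Proof of Theorem 1.2.* The *key* of a type $v$ at scale $s\in[Q]$ is $\kappa_s(v)=(P_s,\omega_{>s})$ if $s\ge b$, and $\kappa_s(v)=v$ otherwise. The set of possible keys at scale $s$ consists of all types and all pairs in $\{0,\dots,\ell\}\times\{\pm1\}^{Q-s}$.

The key $\kappa_s(v)$ depends on the secret only through $\sigma_{\le s}$. Given $\sigma$, every key $\kappa$ at scale $s$ determines a final position $\pi_\sigma(s,\kappa)$, obtained by running its walk to time $Q$. In particular, $\pi_\sigma(s,\kappa_s(v))=P_Q(v)$.

**The metric.** The domain contains two kinds of points. An *applicant* $(v,\tau_1,\dots,\tau_Q)$ has a type and one tag $\tau_s\in[0,1]$ per scale. An *anchor* $(s,\kappa,\tau)$ has a scale, a key and one tag. Distances between distinct points are as follows.

- Two anchors are at distance $1/2$.
- An applicant and an anchor $(s,\kappa,\tau)$ are at distance $1/4$ if $\tau_s=\tau$, and $3/4$ otherwise.
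- Two applicants are at distance $1/2$ if their tags agree at some scale, and $1$ otherwise.

To check the triangle inequality, it suffices to consider two-step paths of length below 1. Two steps of length $1/4$ join two anchors, or two applicants that share a tag. Steps of lengths $1/4$ and $1/2$ join an applicant to an anchor. The inequality holds in each case.

**The class.** Let $\mathcal H=\{h_\sigma:\sigma\in\{\pm1\}^Q\}$, where
$$h_\sigma(v,\tau_1,\dots,\tau_Q)=\frac y2+\frac{P_Q(v)}{2\ell},\qquad h_\sigma(s,\kappa,\tau)=\frac14+\frac{\pi_\sigma(s,\kappa)}{2\ell}.$$

**The distribution.** Fix a rule, and let $N_1\le\dots\le N_Q$ be integers chosen below. Draw $\sigma$ uniformly. For every scale $s$ and key $\kappa$, draw a list of $N_s$ independent uniform tags. These choices define $\mathcal D$.

- With probability $1-\eta$, an example is an applicant with a uniform type $v$ and label $y$. For each $s$ independently, its tag $\tau_s$ is a uniform entry of the list for $(s,\kappa_s(v))$.
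- With probability $\eta$, it is an anchor with label 0. Its scale is uniform, its key is uniform, and its tag is a uniform entry of the corresponding list.

Almost surely all list entries are distinct. Two supported points that share a tag then share a key, and hence a final position. Their $h_\sigma$-values differ by $1/4$ for an applicant and an anchor, and by at most $1/2$ for two applicants. All other constraints hold because anchors have values in $[1/4,3/4]$. So $h_\sigma$ is fair on $\mu$. Since the walk is a martingale,
$$\mathrm{opt}\le\mathrm{err}(h_\sigma)\le\frac1{2\ell}+\eta.\tag{2}$$

**Separating the scales.** Put $N_1=1$. Given $N_s$, choose $t_s\ge t_{s-1}$ (with $t_0=0$) so that any given supported anchor of scale $s$ is among the first $t_s$ arrivals with probability at least $1-\eta$. Let $M_s$ be the total number of examples, including arrivals, that the rule sees by time $t_s$. Choose $N_{s+1}\ge\max\{N_s,\ QM_s^2/\eta\}$.

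Suppose $\sigma$ and $\sigma'$ agree in their first $s$ coordinates. Consider the joint law of the lists at scales up to $s$ and the first $M_s$ examples. We claim that its two versions are within total variation distance $\eta$.

To see this, use the same lists up to scale $s$, and the same types, anchor scales, anchor keys and list indices. Except with probability $QM_s^2/N_{s+1}\le\eta$, no two examples use the same index at the same scale above $s$. In that case all their tags at those scales are independent and uniform, under either secret. This proves the claim.

**Anchors force losses.** If an anchor of scale $s$ arrives by time $t_s$ and receives decision $p$, let its *level* $\theta$ be $2p-1/2$, truncated to $[0,1]$. Otherwise set $\theta=0$.

Suppose the anchor did arrive. Any later applicant with its tag is at distance $1/4$, and so receives a decision within $1/4$ of $p$. That applicant's loss is at least $F_y(\theta)/2$.

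For a supported applicant $x$, let $Z(x)$ be the largest $F_y(\theta)$ among those of its $Q$ anchors that arrived by their respective times $t_s$. Set $Z(x)=0$ if there are none. Then
$$|h_t(x)-y|\ge Z(x)/2\qquad\text{for every }t>t_Q.$$

Let $\bar\theta_s(\sigma,\kappa)$ be the expected level, given $\sigma$, of a uniform anchor from the list for $(s,\kappa)$. The expectation includes the choice of the lists. By the claim, $\bar\theta_s(\sigma,\kappa)$ is within $\eta$ of a function $\theta_s(\sigma_{\le s},\kappa)$. So, for a fresh applicant of type $v$ and each scale $s$,
$$\mathbb E[Z\mid\sigma,v]\ge F_y\big(\theta_s(\sigma_{\le s},\kappa_s(v))\big)-2\eta.$$
Maximizing over $s$ and applying Lemma 6.1 gives $\mathbb E Z\ge2/(\ell+1)-4\eta$.

Fix a secret and lists with distinct entries for which the conditional expectation of $Z$ is at least this large. For the resulting distribution and every $t>t_Q$,
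$$\mathbb E\,\mathrm{err}(h_t)\ge(1-\eta)\Big(\frac1{\ell+1}-2\eta\Big).$$
Now choose $\ell$ with $2\ell/(\ell+1)>2-\nu$, and then $\eta$ sufficiently small. Comparing with (2) proves the theorem. ∎

### 6.2 Finite Horizons

*Proof of Theorem 1.4.* The domain has $k$ blocks. Block $j$ contains a point $o_j$ with label 1, and points $(j,y,\tau)$ with label $y\in\{0,1\}$ and tag $\tau\in[0,1]$. The pairs $\{o_j,(j,0,\tau)\}$ and $\{(j,0,\tau),(j,1,\tau)\}$ are at distance $1/2$. All other distinct pairs are at distance 1.

For $\sigma\in\{0,1\}^k$, the hypothesis $h_\sigma$ outputs the label, with the following exceptions. It outputs $1/2$ on $o_j$ if $\sigma_j=0$, and on all points $(j,0,\tau)$ if $\sigma_j=1$. Minimizing empirical error block by block is an efficient agnostic learner with $n(\eta)=O(k/\eta^2)$.

Let $A$ be a large integer constant, take $C\ge2A$, and put $N=\lfloor T/(Ak)\rfloor$. Draw $\sigma$ uniformly. In block $j$, give each label a list of $N$ uniform tags. The two lists are independent if $\sigma_j=0$, and identical if $\sigma_j=1$.

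An example comes from a uniform block $j$. It is $o_j$ with probability $1/5$. Otherwise it has a uniform label and a uniform tag from that label's list. Almost surely $h_\sigma$ is fair on $\mu$. Its error within block $j$ is $1/10$ or $1/5$, according as $\sigma_j$ is 0 or 1. Hence $\mathbb E\,\mathrm{opt}\le3/20$.

The point $o_j$ appears among the first $Ak$ arrivals except with probability $e^{-A/5}$. Let $u_j$ be the loss of the decision it then receives, or 0 if it does not appear. Likewise, each supported point arrives before time $T$ except with probability $e^{-A/5}$. Up to terms of expectation $O(e^{-A/5})$, the decisions made before time $T$ force the following errors within block $j$, at all times $t\ge T$.

- If $\sigma_j=0$, each point of label 0 has loss at least $1/2-u_j$. The error is at least $\frac15u_j+\frac25(\frac12-u_j)=(1-u_j)/5$.
- If $\sigma_j=1$, the losses on two points with the same tag sum to at least $1/2$. The error is at least $(1+u_j)/5$.

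The value $u_j$ is determined by the rule's coins and $M=m+Ak$ examples. Flipping $\sigma_j$ changes their law by at most the probability that two of them use the same list index in block $j$. That probability is at most
$$\frac{M^2}{k^2N}\le4A\big(c^2+A^2/C\big).$$

Choose $A$ large, and then $c$ small and $C$ large. Averaging over $\sigma_j$ shows that the forced error has expectation at least $1/5-1/40$. So some fixed choice of $\sigma$ and lists has expected forced error at least $\mathrm{opt}+1/40$. ∎

### 6.3 Two Extensions

**Hypotheses that are fair everywhere.** In either construction, replace $d(x,x')$ by $\max\{d(x,x'),|h_\sigma(x)-h_\sigma(x')|\}$. This is a metric, it agrees with $d$ on the support, and it makes $h_\sigma$ fair on the whole domain. A rule that evaluates the metric only on observed individuals behaves exactly as before. For such rules, both lower bounds hold against hypotheses that are fair everywhere.

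**Predictors without memory.** Consider the class of Theorem 1.4. Suppose a learner uses $m\ge k$ examples and, for every distribution, outputs a predictor with expected excess error at most $\epsilon$ and expected violation probability at most $\alpha$ at slack $\gamma$. By Lemma 5.2 with $B=\emptyset$, the precedent rule started from this predictor has expected excess error at most $\epsilon+\gamma+T\alpha$ at time $T$. If $\epsilon+\gamma\le1/80$, then Theorem 1.4 with $T=\Theta(m^2/k)$ gives $\alpha=\Omega(k/m^2)$. This matches Corollary 5.3 up to logarithmic factors.

## 7 Conclusions and Future Directions

Perfect metric-fairness can be enforced efficiently among all individuals who receive a decision. It costs a factor of exactly 2 in error over an unlimited horizon, and an arbitrarily small additive error over a horizon quadratic in the sample size. Several questions remain.

**Strategic arrivals.** Our rules are fair on every sequence, but their accuracy relies on i.i.d. arrivals. How much accuracy survives when some applicants are chosen in order to set bad precedents?

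**More than two outcomes.** We use the fact that pairwise intersecting intervals have a common point. This fails for total variation balls over larger outcome sets, where earlier decisions can leave a newcomer with no fair option.

**The cost of memory.** The $t$-th decision consults all earlier ones. By the hardness result of [RY18], efficient rules cannot in general do without memory. It would be useful to know which metrics allow the record of past decisions to be compressed.
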